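# Limits of Constraint Generation for the Shared Multicast Tree Problem

Claude

*Autonomous unpublished manuscript*

*How many destination pairs does a strong LP bound need?*

**Abstract** The strongest formulations of Ivanova and Haugland for the Shared Multicast Tree problem (SMT) contain a flow for every ordered pair of the $k$ destinations. Their constraint generation scheme adds these pairs only when needed. We determine, up to constant factors, how good a bound $\delta k^2$ pairs can give for $n$ devices in the plane with path-loss exponent $\alpha\ge2$. For $1/k\le\delta\le1$, the best choice of pairs attains a fraction $\Theta(\delta)$ of the optimum in the worst case, and on some instances the scheme must generate every pair. For uniformly random devices and $\max\{1/k,k/n\}\le\delta\le1$, the fraction is, in probability, of order $\sqrt\delta\,\ln(e/\delta)$ if $\alpha=2$ and $\delta^{(3-\alpha)/2}$ if $2<\alpha<3$. Hence, for $2\le\alpha<3$ and sufficiently large $k$ and $n/k$, every selection rule needs $\Omega(k^2)$ pairs even on random instances. These limits persist if the routing variables are confined to the convex hull of Steiner trees.

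**Keywords** Wireless multicast, Steiner tree, LP bound, constraint generation, random instances

## 1 Introduction

In a wireless multicast group, each member sends messages to all the others, possibly through relays. A transmission is heard by every device in range, so its cost is set by the most distant intended receiver. SMT asks for one tree that serves all $k$ members, called destinations, at minimum total energy.

Ivanova and Haugland [1] compare several integer programming models of SMT; see also [2]. On their random instances with up to 16 devices, the best LP bounds are on average within 0.3% of the optimum. These bounds use a flow for each ordered pair of destinations, together with inequalities that tie the flow to the power variables. The resulting LP is very large. They therefore start from a model without flows and add violated pairs until none remains, with several rules for selecting the pairs.

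We ask how much any such rule can save. The table gives the order of the best ratio between LP bound and optimum that can be reached with $\delta k^2$ pairs. The pairs may be chosen with full knowledge of the instance.

| Instances with $n$ devices | Range of $\delta\le1$ | Ratio |
|---|---|---|
| worst case in the plane, $\alpha\ge2$ | $\delta\ge1/k$ | $\delta$ |
| uniformly random, $\alpha=2$ | $\delta\ge\max\{1/k,k/n\}$ | $\sqrt\delta\,\ln(e/\delta)$ |
| uniformly random, $2<\alpha<3$ | $\delta\ge\max\{1/k,k/n\}$ | $\delta^{(3-\alpha)/2}$ |
| uniformly random, $\alpha\ge3$ | $\delta\ge1/k$ | $1$ |

The last three rows hold with any prescribed probability below one, with constants depending on that probability and on $\alpha$. All rates are attained by the LP that the scheme solves. None can be improved by adding valid inequalities in the routing variables.

### 1.1 Related work

Energy-efficient broadcast and multicast trees for one source were studied by Wieselthier et al. [3]. Papadimitriou and Georgiadis [4] proposed using one tree for all sources. Yuan and Haugland [5] formulated the shared broadcast problem as an integer program, and Ivanova [6] treated the multicast version. Weak and strong ways of linking flow and power for one source are compared by Bauer et al. [7]. The Steiner tree relaxations used in [1] are analysed by Polzin and Vahdati Daneshmand [8]. We know of no earlier bound on the number of pairs that the scheme of [1] must generate.

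The closest work in spirit is that of Frieze and Pegden [9], who derive algorithmic lower bounds from LP gaps on random Euclidean instances of the travelling salesman problem. Path costs like ours appear in Euclidean first-passage percolation [10].

Several of our tools are borrowed. Proposition 2 is a fractional form of the argument of Wan et al. [11], combined with [12] and [13]. Lemma 3 uses the counting method for greedy lattice animals, as in [14]. The dyadic tree of Section 5.1 is familiar from branched transport [15]. Communication between clusters also produces a threshold at $\alpha=3$ in capacity scaling [16].

### 1.2 Assumptions and notation

The devices form a set $V$ of $n$ distinct points in the plane, and $D\subseteq V$ contains $k\ge3$ destinations. The distance between $i$ and $j$ is $|ij|$, and the power requirement is $p_{ij}=|ij|^\alpha$ for a fixed $\alpha\ge2$. For a tree $T$, $p(T)$ is the sum of the power requirements of its edges. The distance from $i$ to its second nearest other device is $\nu_i$.

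Let $S$ be the set of ordered pairs of distinct destinations. For $P\subseteq S$, put $P(s)=\{t:(s,t)\in P\}$. The positive constants $c$ and $C$ may change from line to line. They depend only on $\alpha$ and, where one is specified, on a failure probability $\eta$.

Section 2 states the problem and Section 3 defines the relaxations. Worst-case instances are treated in Section 4 and random instances in Section 5. Section 6 concludes.

## 2 Shared Multicast Tree Problem

A *Steiner tree* is a tree on a subset of $V$ that contains $D$ and has all its leaves in $D$. When $s\in D$ sends a message, the tree is rooted at $s$ and every non-leaf node transmits to its children. The total cost is

$$c(T)=\sum_{s\in D}\sum_{i\in T}\max\{p_{ij}: j\text{ is a child of }i\text{ when }T\text{ is rooted at }s\},$$

where an empty maximum is zero. In particular, $c(T)\le k\,p(T)$.

**Problem 1** (SMT) Compute $\mathrm{OPT}$, the least value of $c(T)$ over all Steiner trees $T$.

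## 3 Relaxations with a Subset of the Pairs

### 3.1 Formulation

All variables lie in $[0,1]$. The variable $z_{ij}$ selects an edge, and $x^s_{ij}$ orients it away from the source $s$. The variable $y^s_{ij}$ indicates that $i$ uses power $p_{ij}$ for messages from $s$. Write

$$Y_i^s(p)=\sum_{j:\,p_{ij}\ge p}y^s_{ij}.$$

The scheme starts from the following LP, the relaxation of SMT-X1-VI in [1]. The constraints are imposed for every $s\in D$.

$$\min\ \sum_{s\in D}\sum_{(i,j)}p_{ij}y^s_{ij}\tag{1a}$$

$$\sum_jx^s_{ji}=1\quad(i\in D\setminus\{s\}),\qquad x^s_{js}=0,\tag{1b}$$

$$x^s_{ij}\le\sum_{l\ne j}x^s_{li},\qquad \sum_lx^s_{li}\le\min\Big\{1,\sum_lx^s_{il}\Big\}\quad(i\notin D),\tag{1c}$$

$$x^s_{ij}+x^s_{ji}=z_{ij},\tag{1d}$$

$$x^s_{ij}\le Y^s_i(p_{ij}),\tag{1e}$$

$$\sum_jy^s_{sj}=1,\qquad\sum_{j\ne s}y^s_{ij}\ge\sum_jx^s_{ji}\quad(i\notin D).\tag{1f}$$

Generating a pair $(s,t)$ adds variables $f^{st}_{ij}$ and the constraints

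$$f^{st}\text{ is a unit flow from }s\text{ to }t,\qquad f^{st}\le x^s,\tag{2a}$$

$$\sum_{j:\,p_{ij}\ge p}f^{st}_{ij}\le Y^s_i(p)\qquad(i\in V,\ p>0).\tag{2b}$$

If $(t,s)$ is also present, then $f^{st}_{ij}=f^{ts}_{ji}$ is required. Inequality (2b) is (2i) of [1].

Let $L(P)$ be the LP value when the pairs in $P$ have been generated. It is non-decreasing in $P$, and the scheme can terminate only when $L(P)=L(S)$. Generating $(s,t)$ and $(t,s)$ together, as in [1], at most doubles the number of pairs.

We regard $y^s_{ij}$ as the weight of a *transmission* with centre $i$ and radius $|ij|$. A transmission *leaves* $W\subset V$ if its centre is in $W$ and its disc contains a device outside $W$. Applying (2b) at each $i\in W$ with $p=\min_{j\notin W}p_{ij}$ gives

**Observation 1** *If $(s,t)\in P$, $s\in W$ and $t\notin W$, then the transmissions leaving $W$ have total $y^s$-weight at least 1.*

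### 3.2 Valid inequalities in the routing variables

Define $U(P)$ like $L(P)$, with two changes. Flows are present for all pairs in $S$, and $(z,x,f)$ must be the expected incidence vector of a random Steiner tree. Inequality (2b) is still imposed only for pairs in $P$. Then

$$L(P)\le U(P)\le\mathrm{OPT}.$$

Any further variables determined by the tree can be set to their expectations. Hence no family of valid linear inequalities that avoids $y$ can raise $L(P)$ above $U(P)$. This covers the common-flow extension SMT-F2 and inequalities (2g) and (2h) of [1].

**Lemma 1** *Let $T$ be a random Steiner tree, let $z_e=\Pr[e\in T]$, and let $T_s$ be the union of the paths in $T$ from $s$ to $P(s)$. Then*

$$U(P)\le k(A+B)+\sum_{s\in D}\mathbb E\,p(T_s),$$

*where*

$$A=\sum_i\int_0^\infty\max_{j:\,p_{ij}\ge p}z_{ij}\,dp,\qquad B=\sum_i\Pr[i\in T]\,\nu_i^\alpha .$$

*Proof* Let $(z,x,f)$ be the expected incidence vector of $T$. Fix $s$ and $i$, and for $p>0$ let $G(p)$ be the largest of

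$$\max_{j:\,p_{ij}\ge p}x^s_{ij},\qquad \Pr[i\in T]\cdot\mathbf 1\Big[p\le\min_{j\notin\{i,s\}}p_{ij}\Big],\qquad\max_{t\in P(s)}\sum_{j:\,p_{ij}\ge p}f^{st}_{ij}.$$

This is a non-increasing step function with values in $[0,1]$. It jumps only at values $p_{ij}$ with $j\ne s$. Assign each jump to one corresponding variable $y^s_{ij}$. Then $Y^s_i=G$, so (1e), (1f) and (2b) hold, and $\sum_jp_{ij}y^s_{ij}=\int_0^\infty G(p)\,dp$.

Bound $G$ by the sum of its three terms, integrate, and sum over $i$. The first two terms give at most $A$ and $B$. The third is at most the expected number of arcs of $T_s$, rooted at $s$, that leave $i$ and have power at least $p$. It therefore gives at most $\mathbb E\,p(T_s)$. □

## 4 Worst-Case Instances

**Proposition 1** *For all $k\ge3$ and integers $N\ge2$, there is an instance with $k$ destinations and at most $7Nk$ devices such that $L(S)\ge k^2$ and, for every $P\subseteq S$,*

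$$|P|\le L(P)\le U(P)\le|P|+k+Ck^2/N .$$

*Proof* Place a *wire* of devices at $(j/N,0)$ for $0\le j\le4N(k-1)$. For $l=0,\dots,k-1$, place

- a destination at $(4l,1)$,
- $N$ upper relays at $(4l,1+j/N^2)$, $1\le j\le N$,
- $N$ lower relays at $(4l,-j/N^2)$, $1\le j\le N$.

Let $\Gamma_t$ consist of the destination $t$ and its upper relays.

For the lower bounds, fix $s$ with $P(s)\neq\emptyset$. Observation 1 applies to $\Gamma_s$ and to $V\setminus\Gamma_t$ for every $t\in P(s)$. Suppose a transmission of radius $R$ leaves $q\ge1$ of these sets. Then $R\ge1$. Its disc meets $q$ of the clusters $\Gamma_t$, so also $R\ge2(q-1)$. Thus $R^\alpha\ge q$, and $y^s$ costs at least $|P(s)|+1$. Summing over $s$ proves both lower bounds.

For the upper bound, let $T$ contain the path along the wire. For each $l$, choose a lower and an upper relay uniformly and independently. Join $(4l,0)$ to the destination through these two relays, in that order.

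The tree has $k$ long edges, each of length at most $1+2/N$. Its other edges number at most $6Nk$ and have length at most $1/N$, so their total power is at most $6k/N$. Every possible long edge has $z_e=1/N^2$, and these edges have $2Nk$ ends altogether. Hence

$$A\le12k/N+2Nk\cdot2^\alpha/N^2.$$

Every device has $\nu_i\le1/N$, so $B\le7k/N$. Finally,

$$p(T_s)\le(|P(s)|+1)(1+2/N)^\alpha+6k/N.$$

Lemma 1 and $|P|+k\le k^2$ complete the proof. □

**Proposition 2** *For every instance and $1/k\le\delta\le1$, some $P$ with $|P|\le\delta k^2$ has $L(P)\ge\delta\,\mathrm{OPT}/24$.*

*Proof* We use two published results.

- If a finite set lies in a disc of radius $R$ and contains its centre, then its Euclidean minimum spanning tree has $\sum_e|e|^2\le6R^2$ [12]. The edges of this tree have length at most $R$, so its total power is at most $6R^\alpha$.
- If edge weights $w\ge0$ give weight at least 1 to every cut separating two destinations, then some Steiner tree has $p(T)\le2\sum_ep_ew_e$ [13].

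Let $P$ contain all pairs $(s,t)$ for $\lfloor\delta k\rfloor$ sources $s$. For such a source, replace each transmission by the minimum spanning tree of the devices in its disc, and add these trees with weights $y^s$. By Observation 1, the sum satisfies the cut condition. Some Steiner tree therefore has $p(T)$ at most 12 times the cost of $y^s$. Each chosen source thus pays at least $\mathrm{OPT}/(12k)$, and there are at least $\delta k/2$ of them. □

Taking $N=k$, and then $N>Ck^2$, in Proposition 1 gives

**Corollary 1** *For $1/k\le\delta\le1$, the worst-case value of $\max_{|P|\le\delta k^2}L(P)/\mathrm{OPT}$ is $\Theta(\delta)$, and the same holds for $U$. There are instances with $O(k^3)$ devices on which $U(P)<L(S)$ for every $P\ne S$. On these instances the scheme generates every pair.*

## 5 Random Instances

From now on, the devices are independent uniform points in $[0,1]^2$, and the first $k$ are the destinations. Up to scaling, this is the distribution of positions used in [1]. Put $m=\delta k$ and

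$$\Phi=k^{3/2}n^{(1-\alpha)/2},\qquad \Lambda=\begin{cases}\ln(e/\delta)&\alpha=2,\\ \delta^{(2-\alpha)/2}&\alpha>2,\end{cases}\qquad g(\delta)=\sqrt\delta\,\Lambda .$$

We shall see that $\Phi$ is the order of $\mathrm{OPT}$.

Both bounds rest on one trade-off. A long hop spread over many receivers is cheap under (1e) but expensive under (2b). Since all sources share $z$, the hop length must suit both the sources that have a generated flow on the hop and those that do not.

### 5.1 An upper bound for every choice of pairs

Assume $\max\{1/k,k/n\}\le\delta\le1$. We build a rooted tree, the *skeleton*, in which each node $u$ has a location in the square and an integer size $b(u)$.

Let $4^H\le k<4^{H+1}$. The root lies at the centre of the square and has size 1. At level $h=0,\dots,H-1$, join the centre of each dyadic square of side $2^{-h}$ to the centres of its four quarters. At level $H$, join the centre of each dyadic square of side $2^{-H}$ to each destination in it. Level $h$ then has at most $4^{h+1}$ segments, each of length at most $2^{-h}$. Set

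$$b_h=\lceil4^h/m\rceil,\qquad N_h=\big\lceil2^{-h}\sqrt{n/b_h}\,\big\rceil .$$

Divide each segment of level $h$ into $N_h$ equal edges. Give size $b_h$ to all its nodes except the one nearest the root. We have $b_h\le\lceil1/\delta\rceil\le k$ and $4^hb_h\le2k/\delta\le2n$, so

$$N_h\le2\cdot2^{-h}\sqrt{n/b_h}.\tag{3}$$

Finally, if $b_H>1$, extend the segment ending at each destination $t$ by a *chain* of nodes located at $t$, with sizes $\lceil b_H/2\rceil,\lceil b_H/4\rceil,\dots,1$.

A *layer* consists of all skeleton edges at one depth. Within a layer, let $M$ be the number of edges, let $b$ be the common size of their lower ends, and put $\sigma=\sqrt{b/n}$. Each edge of the layer has length at most $\sigma$, and the sizes of both its ends lie in $[b/4,2b]$.

The *cloud* of $u$ consists of the $b(u)$ devices nearest to its location. Let $R(u)$ be the radius of the smallest disc about that location containing $\max\{b(u),3\}$ devices. For a skeleton edge $e=uv$, put

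$$\Delta_e=\sigma+2\max\{R(u),R(v)\},\qquad X_e=\max\{0,\Delta_e^\alpha-(11\sigma)^\alpha\}.$$

**Lemma 2** *Every skeleton edge satisfies $\mathbb E X_e\le C\sigma^\alpha/b$.*

*Proof* The locations of $u$ and $v$ depend on at most one device. Condition on its position. A disc of radius $r\le\sqrt2$ centred in the square covers area at least $r^2/2$ of it, because it contains the square shrunk towards the disc's centre by the factor $r/\sqrt2$.

Take $r=w\sigma$ with $w\ge5$. The number of remaining devices in the disc is binomial with mean at least $bw^2/4\ge6b$, whereas $\max\{b(u),3\}\le3b$. The Chernoff bound gives $\Pr[R(u)>w\sigma]\le e^{-bw^2/32}$. This is trivially true also when $r>\sqrt2$. Hence

$$\Pr[\Delta_e>(1+2w)\sigma]\le2e^{-bw^2/32}\le2e^{-b/4}e^{-w^2/64}\qquad(w\ge5).$$

Integration gives $\mathbb EX_e\le C\sigma^\alpha e^{-b/4}\le C\sigma^\alpha/b$. □

**Proposition 3** *If $\max\{1/k,k/n\}\le\delta\le1$, then*

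$$\mathbb E\max_{|P|\le\delta k^2}U(P)\le Cg(\delta)\Phi .$$

*Moreover, $\mathbb E\,\mathrm{OPT}\le C\Phi$.*

*Proof* First fix the positions. Choose $\varphi(u)$ uniformly from the cloud of $u$, independently for all skeleton nodes. The image of $\varphi$ contains $D$.

For each device $i\ne\varphi(\text{root})$ in the image, take a node $u$ of least depth with $\varphi(u)=i$. Make the image of the parent of $u$ the parent of $i$. The least depth decreases strictly at each such step. We therefore obtain a tree in which every path to the root uses at most one edge from each layer. Repeatedly deleting leaves outside $D$ gives a random Steiner tree $T$. We bound the three terms of Lemma 1.

*The term $A$.* A skeleton edge $e=uv$ maps to a given ordered pair from its two clouds with probability $1/(b(u)b(v))$. Such a pair has power at most $\Delta_e^\alpha$. Since $A$ is monotone and subadditive in $z$, the edge $e$ contributes at most

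$$\frac{b(u)+b(v)}{b(u)b(v)}\,\Delta_e^\alpha\le\frac{8\Delta_e^\alpha}{b}.$$

*The term $B$.* Every $i$ in the cloud of $u$ has $\nu_i\le2R(u)$. No point lies in three of the open discs with centres $i$ and radii $\nu_i/2$. Otherwise, the centre $i$ of the largest of the three would have two other devices closer than $\nu_i$.

These discs lie in a disc of radius $2R(u)$. Comparing areas gives $\sum_i\nu_i^2\le32R(u)^2$, and so $\sum_i\nu_i^\alpha\le8(2R(u))^\alpha$, both sums being over the cloud. Thus $u$ contributes at most $32\Delta_e^\alpha/b$ to $B$, where $e$ is any skeleton edge at $u$.

*The trees $T_s$.* The tree $T_s$ lies in the union of $|P(s)|+1$ paths to the root. A layer therefore contributes at most

$$\min\{M,|P(s)|+1\}(11\sigma)^\alpha+\sum_eX_e$$

to $p(T_s)$. Also, $\sum_s(|P(s)|+1)\le2mk$.

Together, these estimates give

$$U(P)\le Ck\sum_{\text{layers}}\Big[\big(\min\{M,m\}+M/b\big)\sigma^\alpha+\sum_eX_e\Big].$$

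The right-hand side does not depend on $P$. Taking expectations over the positions and using Lemma 2,

$$\mathbb E\max_PU(P)\le Ck\sum_{\text{layers}}\big(\min\{M,m\}+M/b\big)\sigma^\alpha .\tag{4}$$

By (3), the layers of level $h$ contribute to this sum at most

$$C\min\{4^h,m\}\,2^{-h}(b_h/n)^{(\alpha-1)/2}\le Cn^{(1-\alpha)/2}\cdot\begin{cases}2^h&4^h\le m,\\ \sqrt m\,(4^h/m)^{(\alpha-2)/2}&4^h>m.\end{cases}$$

Since $4^H/m\le1/\delta$, the total over all levels is at most $C\sqrt m\,\Lambda n^{(1-\alpha)/2}$.

A chain layer has $M=k$ and $m\le2k/b$, so it contributes at most $Ckb^{(\alpha-2)/2}n^{-\alpha/2}$. Summing over the halving sizes gives at most $Ck\Lambda n^{-\alpha/2}$. This is again at most $C\sqrt m\,\Lambda n^{(1-\alpha)/2}$, because $k/n\le\delta$. The first claim follows.

For $\delta=1$, all sizes equal 1, and $\mathrm{OPT}\le k\,p(T)\le k\sum_e\Delta_e^\alpha$. By Lemma 2, the expectation is bounded by the right-hand side of (4), which is at most $C\Phi$. □

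### 5.2 Sparse edges

For the opposite bound, we must show that flows cannot travel mainly through unusually dense clusters. Given $K>0$, call an edge $e$ *sparse* if each of its ends has at most $Kn|e|^2$ other devices within distance $|e|$.

**Observation 2** *A device is incident to at most $KnR^2$ sparse edges of length at most $R$. Every sparse edge has length at least $(Kn)^{-1/2}$.*

The first statement follows by applying the definition to the longest such edge. The second holds because each end of $e$ has the other end within distance $|e|$.

For $t\in D$ and $\rho>0$, define $\ell_{t,\rho}(e)=\min\{|e|/\rho,1\}$ if $e$ is sparse and has an end at distance less than $\rho$ from $t$. Otherwise let $\ell_{t,\rho}(e)=0$. Call $t$ *$\rho$-good* if every simple path from $t$ to a device at distance at least $\rho$ has $\ell_{t,\rho}$-length at least $1/2$.

**Lemma 3** *For every $\varepsilon>0$ there is a $K$, independent of $n$ and $\rho$, such that each destination is $\rho$-good with probability at least $1-\varepsilon$.*

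*Proof* Condition on the position of $t$, and let $K\ge72$. The constants $C$ in this proof are absolute.

For each $a\in\{2^h:h\in\mathbb Z\}$, tile the plane with half-open squares of side $a$, called $a$-cells. The *block* of a cell is the $3\times3$ array of cells centred on it. Put $\mu=na^2$. A cell is *crowded* if its block contains more than $K\mu/4$ devices other than $t$. This count is binomial with mean at most $9\mu$. By the inequalities of Markov and Chebyshev, a cell is crowded with probability at most

$$q_a=\min\{9\mu,\ 576/(K^2\mu)\}.$$

Summing two geometric series gives $\sum_a\sqrt{q_a}\le C/\sqrt K$.

Let $Z_a$ be the largest number of crowded $a$-cells whose blocks are met by one curve of length $\rho$ starting at $t$. Put $w=1+\rho/a$. We claim that

$$\mathbb EZ_a\le Cw\sqrt{q_a}.\tag{5}$$

Colour the cells with nine colours so that blocks of equal colour are disjoint. If $Z_a>9(N-1)$, some curve meets the blocks of $N$ crowded cells of one colour, and necessarily $N\le Cw$. List these cells in their order along the curve, preceded by the cell of $t$. The successive differences of their integer coordinates form a vector in $\mathbb Z^{2N}$ of $\ell_1$-norm at most $2(\rho/a+3N)\le Cw$. The number of such vectors is at most

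$$2^{2N}\binom{\lceil Cw\rceil+2N}{2N}\le(C'w/N)^{2N},$$

with $C'$ absolute.

Multinomial counts are negatively associated [17]. In particular, the probability that the counts in disjoint regions all exceed given thresholds is at most the product of the individual probabilities. With $\theta=C'w\sqrt{q_a}$, we obtain $\Pr[Z_a>9(N-1)]\le(\theta/N)^{2N}$. Hence

$$\mathbb EZ_a\le9\sum_{N\ge1}\min\{1,\theta^2/N^2\}\le18\theta,$$

which proves (5).

Put $Z=\sum_a\min\{5a,\rho\}Z_a$. By (5), $\mathbb EZ\le C\rho/\sqrt K$. For large $K$, we thus have $Z\le\rho/2$ with probability at least $1-\varepsilon$. We show that $t$ is then $\rho$-good.

Consider a simple path from $t$ to a device at distance at least $\rho$. For each non-sparse edge $e$ on it, choose $a$ with $a/2<|e|\le a$. Assign $e$ to the $a$-cell of an end that violates sparsity. This cell is crowded, and its block contains $e$.

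Now follow the path from $t$, keeping sparse edges. On reaching a non-sparse edge, go straight to the far end of the last edge assigned to the same cell. This shortcut lies in the block of that cell and has length at most $5a$. Different shortcuts belong to different cells.

The resulting curve has length at least $\rho$. In its initial part of length $\rho$, shortcuts account for at most $Z\le\rho/2$. The rest lies on sparse edges that start at distance less than $\rho$ from $t$. Each such edge contributes at most $\min\{|e|,\rho\}$, so the path has $\ell_{t,\rho}$-length at least $1/2$. □

### 5.3 A choice of pairs that attains the bound

Fix $\eta\in(0,1)$ and $1/k\le\delta\le1$. Put $\varepsilon=\eta/6$ and $\kappa=\sqrt{\varepsilon/\pi}$, and take $K$ from Lemma 3. Define $J$ and the radii $\rho_h$ by

$$4^J\le1/\delta<4^{J+1},\qquad\rho_h=2^h\kappa/\sqrt k\quad(0\le h\le J).$$

Let $D'$ consist of the destinations that have no other destination closer than $\rho_0$. A set with pairwise distances at least $\rho$ has at most $(1+2R/\rho)^2$ points in a disc of radius $R$. Thus a disc of radius $\rho_h$ contains at most $9\cdot4^h$ points of $D'$.

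We can therefore colour $D'$ greedily with the residues modulo $q=9\cdot4^J$ so that points of equal colour are at least $\rho_J$ apart. Number the destinations $1,\dots,k$. For a shift $\tau$ modulo $q$, define

$$P_\tau=\{(s,t)\in S:\ t\in D',\ |st|\ge\rho_J,\ t\text{ has colour }s+\tau\bmod q\}.$$

Each $t$ occurs with at most $\lceil k/q\rceil\le\lceil4m/9\rceil\le m$ sources. In particular, $|P_\tau|\le\delta k^2$.

Given a feasible solution of the LP defining $L(P_\tau)$, put

$$F_h=\sum_{(s,t)\in P_\tau}\sum_{(i,j)}f^{st}_{ij}\,\ell_{t,\rho_h}(ij).$$

**Lemma 4** *For $0\le h\le J$ and $r\in(0,\infty]$, we have $F_h\le\sum_s\sum_{(i,j)}y^s_{ij}\,\psi_{h,r}(|ij|)$, where*

$$\psi_{h,r}(R)=\frac{18K\delta n4^h}{\rho_h}\min\{R,r\}^3\,\mathbf 1\big[R\ge(Kn)^{-1/2}\big]+\Big(\frac{18R}{\rho_h}+\frac{8R^2}{\rho_J^2}\Big)\mathbf 1[R>r].$$

*Proof* We charge edges of length at most $r$ to all sources through (1e). Longer edges are charged to the source of the flow through (2b).

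*Short edges.* By (2a) and (1d), $f^{st}_{ij}+f^{st}_{ji}\le z_{ij}$. An edge has $\ell_{t,\rho_h}(e)>0$ for at most $18\cdot4^h$ points $t\in D'$, and each of these occurs with at most $m$ sources. The short edges thus contribute at most

$$\frac{18\cdot4^hm}{\rho_h}\sum_{e\text{ sparse},\,|e|\le r}z_e|e|.$$

For every $s\in D$, constraints (1d) and (1e) and Observation 2 give

$$\sum_{e\text{ sparse},\,|e|\le r}z_e|e|\le\sum_{(i,l)}y^s_{il}\sum_{\substack{j:\ ij\text{ sparse}\\|ij|\le\min\{|il|,r\}}}|ij|\le Kn\sum_{(i,l)}y^s_{il}\min\{|il|,r\}^3\,\mathbf 1\big[|il|\ge(Kn)^{-1/2}\big].$$

Averaging over $s$ and using $m/k=\delta$ gives the first term of $\psi_{h,r}$.

*Long edges.* Fix $(s,t)\in P_\tau$ and $i\in V$. The function

$$W_t(R)=\min\{R/\rho_h,1\}\cdot\mathbf 1[R>r]\cdot\mathbf 1\big[|it|<R+\rho_h\big]$$

is non-negative and non-decreasing. Every long edge $ij$ has $\ell_{t,\rho_h}(ij)\le W_t(|ij|)$. Summation by parts in (2b) yields

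$$\sum_jf^{st}_{ij}W_t(|ij|)\le\sum_jy^s_{ij}W_t(|ij|).$$

The points of $P_\tau(s)$ are at least $\rho_J$ apart. At most $(3+2R/\rho_J)^2\le18+8R^2/\rho_J^2$ of them have $W_t(R)>0$. Summing over $t\in P_\tau(s)$ gives the second term. □

**Proposition 4** *With probability at least $1-\eta$, some shift $\tau$ satisfies*

- *$L(P_\tau)\ge c\,g(\delta)\Phi$, if $2\le\alpha<3$ and $\delta\ge k/n$;*
- *$L(P_\tau)\ge c\,\Phi$, if $\alpha\ge3$.*

*Proof* Let $I=\{0,\dots,J\}$ if $\alpha=2$, and $I=\{0\}$ otherwise. Call $(s,t,h)\in S\times I$ *useful* if $t\in D'$, $|st|\ge\rho_J$, and $t$ is $\rho_h$-good.

The three conditions fail with probabilities at most $k\pi\rho_0^2=\varepsilon$, $\pi\rho_J^2\le\varepsilon$ and $\varepsilon$, respectively. By Markov's inequality, at least half of the triples are useful with probability at least $1-6\varepsilon=1-\eta$. Assume this event.

The pair of each useful triple belongs to exactly one $P_\tau$. Since $q\le9/\delta$, some shift receives at least $k(k-1)|I|/(2q)\ge\delta k^2|I|/36$ useful triples. Fix this shift and an optimal LP solution. Decomposing $f^{st}$ into paths and cycles shows that each of these triples contributes at least $1/2$ to $F_h$. Hence

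$$\sum_{h\in I}F_h\ge\delta k^2|I|/72.\tag{6}$$

Suppose first that $\alpha<3$ and $\delta\ge k/n$. Put $r_h=2^{-h}\kappa/\sqrt{\delta n}$. Then

$$\delta n4^h=\kappa^2/r_h^2,\qquad\rho_hr_h=\rho_0r_0,\qquad r_0\le\rho_0 .$$

Substitution gives

$$\psi_{h,r_h}(R)\le\frac{CR^2}{\rho_0r_0}\cdot\begin{cases}R/r_h&R\le r_h,\\ r_h/R+4^{-J}&R>r_h.\end{cases}\tag{7}$$

*Case $\alpha=2$.* We have $\sum_h\min\{R/r_h,r_h/R\}\le4$ and $(J+1)4^{-J}\le1$. The sum of (7) over $h\in I$ is therefore at most $CR^2/(\rho_0r_0)$. Lemma 4 and (6) give

$$L(P_\tau)\ge c\,\delta k^2(J+1)\rho_0r_0\ge c\sqrt\delta\,\ln(e/\delta)\,\Phi .$$

*Case $2<\alpha<3$.* Since $\min\{R/r_0,1\}\le(R/r_0)^{\alpha-2}$, inequality (7) gives $\psi_{0,r_0}(R)\le CR^\alpha/(\rho_0r_0^{\alpha-1})$. Hence

$$L(P_\tau)\ge c\,\delta k^2\rho_0r_0^{\alpha-1}\ge c\,\delta^{(3-\alpha)/2}\Phi .$$

*Case $\alpha\ge3$.* Take $r=\infty$. For $R\ge(Kn)^{-1/2}$ we have $R^3\le(Kn)^{(\alpha-3)/2}R^\alpha$. Thus $\psi_{0,\infty}(R)\le C\delta n^{(\alpha-1)/2}R^\alpha/\rho_0$, and (6) gives $L(P_\tau)\ge c\Phi$. □

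### 5.4 Consequences for constraint generation

Apply Propositions 3 and 4 with $\delta=1$, using Markov's inequality for the former. They show that $c\Phi\le L(S)\le\mathrm{OPT}\le C\Phi$ with any prescribed probability below one. Applying them again for general $\delta$ gives the main result.

**Theorem 1** *Let $2\le\alpha<3$ and $\eta\in(0,1)$. There is a constant $C=C(\alpha,\eta)$ with the following property. For all $3\le k\le n$ and $\max\{1/k,k/n\}\le\delta\le1$, a uniformly random instance satisfies, with probability at least $1-\eta$,*

$$\frac{g(\delta)}{C}\,\mathrm{OPT}\le\max_{|P|\le\delta k^2}L(P)\le\max_{|P|\le\delta k^2}U(P)\le Cg(\delta)\,\mathrm{OPT}.$$

*Here $g(\delta)=\sqrt\delta\,\ln(e/\delta)$ if $\alpha=2$, and $g(\delta)=\delta^{(3-\alpha)/2}$ otherwise. If instead $\alpha\ge3$, then with probability at least $1-\eta$ some set $P$ of at most $k$ pairs has $L(P)\ge\mathrm{OPT}/C(\alpha,\eta)$.*

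**Corollary 2** *Let $2\le\alpha<3$, $\eta\in(0,1)$ and $\gamma\in(0,1]$. There is a $\delta_0>0$ such that the following holds with probability at least $1-\eta$ for a uniformly random instance with $1/\delta_0\le k\le\delta_0n$. Every $P$ with $U(P)\ge\gamma L(S)$ contains more than $\delta_0k^2$ pairs.*

*In particular, the scheme generates more than $\delta_0k^2$ pairs under every selection rule. A rule that adds one matching of destinations per round needs more than $\delta_0k$ rounds.*

*Proof* Take $C=C(\alpha,\eta/2)$ from Theorem 1. Choose $\delta_0\le1/3$ with $C^2g(\delta_0)<\gamma$, and apply the theorem at $\delta_0$ and at 1. Every $P$ with $|P|\le\delta_0k^2$ then satisfies

$$U(P)\le Cg(\delta_0)\,\mathrm{OPT}<\gamma\,\mathrm{OPT}/C\le\gamma L(S).$$

At termination, $U(P)\ge L(P)=L(S)$. A matching supplies at most $k$ ordered pairs. □

## 6 Conclusion and Future Work

For devices in the plane, generating destination pairs may save no pair at all in the worst case. On random instances with $2\le\alpha<3$ and sufficiently large $k$ and $n/k$, it reduces their number by at most a constant factor. Neither a better selection rule nor a tighter description of the Steiner tree changes this. An asymptotically smaller model would have to link routing and power by other means than (1e), (1f) and (2b).

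Our estimates for random instances are sharp only up to constant factors. They do not determine how many pairs are needed for exact termination when $\alpha\ge3$, or when a large fraction of the devices are destinations, as in the experiments of [1]. It would be interesting to know whether $\Omega(k^2)$ pairs are necessary there as well.
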